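# Do Two Bosonic Replicas Determine the Spectrum of a Unitary Ensemble?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osipov and Kanzieper conjectured that bosonic replicas are as reliable as fermionic ones in every random matrix model. We ask whether integer replicas determine the spectrum at all once the microscopic limit has been taken, and answer this for $\beta=2$ invariant ensembles with arbitrary size-dependent weights. If the limiting two-boson partition function has a cut and obeys a cluster property, it determines the level density and, for a continuous spectrum, all level correlations. Neither condition can be dropped. For the sine limit, and for the Bessel limit of weights on a half-line, its convergence is equivalent to that of the Green function. The Green function alone therefore forces the full sine or Bessel statistics. Fermionic replicas of all integer orders cannot tell these spectra from a nonrandom one.

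*Introduction.*—The replica method extracts a quenched average from moments of integer order. Its bosonic version, built on negative moments of the characteristic polynomial, long had the worse record in random matrix theory [1,2]. After exact solutions of the fermionic [3] and supersymmetric [4] theories, Osipov and Kanzieper [5] obtained the microscopic density of the chiral Gaussian unitary ensemble (chGUE) from bosonic replicas. They did so by admitting real replica numbers in a Painlevé equation derived for integers. They conjectured that the two kinds of replicas are equally reliable in every model.

Any such continuation presupposes that the limiting integer replicas still contain the spectrum. If two ensembles share these functions but not their densities, no rule of continuation can be right for both. We settle this point for $\beta=2$ invariant ensembles.

Under a cut condition and a cluster condition, two bosons determine the density, and all correlations if the spectrum is continuous (Theorem 1). For a class of limits containing the sine and Bessel processes, the converse holds (Theorem 2) and fermions of all orders fail (Theorem 3). For the sine process, and for the Bessel process on a half-line, the two-boson function and the Green function carry the same information (Theorems 4 and 5).

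Earlier work starts from hypotheses on the weight. Negative moments were computed for analytic potentials in [6]. Breuer and Strahov [7] deduced the universality of ratios from that of the Christoffel–Darboux kernel, for a fixed, locally bounded weight. Lubinsky and Avila, Last and Simon [8] deduced kernel universality from the diagonal of the kernel together with local regularity of the weight. Eichinger, Lukić and Woracek [9], following [10], found necessary and sufficient conditions for a single fixed weight. We borrow the use of normal families of Weyl functions from [10], but our weights vary with the matrix size and need no regularity. That a lattice ensemble can reproduce many positive moments of the circular ensemble was observed by Tao [11].

*What is lost in the microscopic limit.*—A *unitary ensemble* consists of $N\ge2$ levels with law proportional to $\Delta_N^2(\mathbf x)\prod_j d\mu(x_j)$. The weight $\mu$ is a positive measure on $\mathbb R$ with finite moments and more than $N$ points of support. We study sequences of ensembles labelled by $k$. Both $N$ and $\mu$ may depend on $k$ in any way, so the passage to microscopic units is absorbed in $\mu$. With $D(z)=\prod_j(z-x_j)$ and nonreal $z,\zeta$, put

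$$
G_k(z)=\int\frac{\varrho_k(dx)}{z-x},\qquad Z_{n,k}(z)=\langle D(z)^{-n}\rangle,\qquad \mathcal Z_k(z,\zeta)=\Big\langle\frac1{D(z)D(\zeta)}\Big\rangle, \tag{1}
$$

where $\varrho_k$ is the mean level density. Convergence of functions is always locally uniform. We write $f_k\simeq f$ if $C_kf_k\to f$ for some constants $C_k$.

The constants are nonuniversal and must be discarded, and this can lose information. Take $N=2$ and $\mu=\mu_0+\epsilon k^{-2}\delta_k$, with $\mu_0$ the standard Gaussian. One level sits at $k$ with probability tending to $\epsilon/(1+\epsilon)$, but such configurations contribute only $O(k^{-2})$ to $\mathcal Z_k$. The limiting density depends on $\epsilon$, while the normalised limit of $\mathcal Z_k$ does not.

Below, $y=\operatorname{Im}z$. A *Herglotz function* is holomorphic off $\mathbb R$, obeys $f(\bar z)=\overline{f(z)}$, and has $\operatorname{Im}f\ge0$ in the upper half-plane $\mathbb C_+$. We freely use the integral representation of such functions and the bound $y|f'|\le\operatorname{Im}f$ on $\mathbb C_+$. A density is called *continuous* if it is nonzero and has no atoms.

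*Reconstruction from two bosons.*—The method rests on (i) a Wronskian structure and (ii) its compactness.

(i) A *quartet* consists of real entire functions $\mathbf p=(B,A)$ and functions $\mathbf q=(u,v)$, holomorphic off $\mathbb R$ with $\mathbf q(\bar z)=\overline{\mathbf q(z)}$, such that

$$
Bv-Au=1. \tag{2}
$$

To it we attach

$$
\begin{aligned}
\mathcal K(z,\zeta)&=\frac{B(z)A(\zeta)-A(z)B(\zeta)}{z-\zeta},& S(z,\zeta)&=\frac{v(z)u(\zeta)-u(z)v(\zeta)}{z-\zeta},\\
\mathcal R(\zeta,z)&=B(\zeta)v(z)-A(\zeta)u(z),& G&=B'v-A'u .
\end{aligned} \tag{3}
$$

These are unchanged when one matrix of $SL_2(\mathbb R)$ acts on both $\mathbf p$ and $\mathbf q$. Put $L=-A/B$, $M=v/u$ and $F=L+M=1/(Bu)$. Equation (2) and its derivative give

$$
G=\frac{B'}B+\frac{L'}F=-\frac{u'}u-\frac{M'}F, \tag{4}
$$

$$
\mathbf p'-G\mathbf p=-\mathcal K(z,z)\,\mathbf q,\qquad \mathbf q'+G\mathbf q=-u^2M'\,\mathbf p. \tag{5}
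$$

Let $\pi_j$ be the monic orthogonal polynomials of $\mu$, let $h_j$ be their squared norms, and let $q_j(z)=\int\pi_j\,d\mu/(z-x)$. It is known [12] that

$$
\begin{gathered}
\Big\langle\frac1{D(z)}\Big\rangle=\frac{q_{N-1}(z)}{h_{N-1}},\qquad
\Big\langle\frac{D(\zeta)}{D(z)}\Big\rangle=\frac{\pi_N(\zeta)q_{N-1}(z)-\pi_{N-1}(\zeta)q_N(z)}{h_{N-1}},\\
\Big\langle\frac1{D(z)D(\zeta)}\Big\rangle=\frac{q_{N-2}(z)q_{N-1}(\zeta)-q_{N-1}(z)q_{N-2}(\zeta)}{h_{N-1}h_{N-2}\,(z-\zeta)} .
\end{gathered} \tag{6}
$$

Hence $\mathbf p=(\pi_{N-1},-\pi_N)$ and $\mathbf q=(q_{N-1},-q_N)/h_{N-1}$ form a quartet. Its $G$ is the Green function, and its $\mathcal K$ is a positive multiple of the Christoffel–Darboux kernel $\mathsf K_N$. The three-term recurrence gives, with $c=1$ and $m=M+cz$,

$$
Z_{1,k}\propto u,\qquad \mathcal Z_k(z,\zeta)\propto S(z,\zeta)+c\,u(z)u(\zeta)=u(z)u(\zeta)\,\frac{m(z)-m(\zeta)}{z-\zeta}. \tag{7}
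$$

In particular $Z_{2,k}\propto u^2m'$. By (6), $S$ is a positive multiple of the two-boson function for $N+1$ levels. Thus $S(z,\bar z)>0$, so $u$ has no zeros and $M$ is Herglotz. The function $L-cz$ is Herglotz by interlacing.

For $a,s>0$ and real $b$, these statements survive the replacement

$$
\mathbf q\to s\,(u,\,av+bu),\qquad \mathbf p\to (sa)^{-1}(B,\,aA+bB),\qquad c\to ac .
$$

We use it to arrange $|u(i)|=1$ and $m(i)=i$, so that $0<c\le1$. A *limit point* is a subsequential limit of the normalised data $(\mathbf p_k,\mathbf q_k,c_k)$, with $\mathbf p_k$ converging on all of $\mathbb C$.

(ii) **Lemma 1.** *Every subsequence has a limit point if $G_k(i)$ is bounded. The same holds if $Z_{1,k}(z)/Z_{1,k}(i)$ or $\mathcal Z_k(z,\bar z)/\mathcal Z_k(i,-i)$ is locally bounded on $\mathbb C_+$.*

*Proof.* The $m_k$ form a normal family, and $\operatorname{Im}m_k$ is locally bounded below on $\mathbb C_+$. Under the last two hypotheses, $u_k$ is locally bounded by (7). Under the first, this follows from (4), since $-G_k$ is Herglotz and $|M_k'/F_k|\le1/y$. By Hurwitz's theorem, $1/u_k$ is locally bounded too.

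Since $\operatorname{Im}F_k\ge\operatorname{Im}m_k$, both $B_k=1/(u_kF_k)$ and $A_k=(B_kv_k-1)/u_k$ are locally bounded on $\mathbb C_+$. They are polynomials with real zeros, so their moduli increase with $|y|$. They are therefore locally bounded on $\mathbb C$. ∎

A limit point is a quartet in which $M$ and $-G$ are Herglotz, and so is $L-cz$ unless $B\equiv0$. Along the subsequence, $G_k\to G$, and $\varrho_k$ converges vaguely to the measure $\varrho$ of $-G$. On the open set where $\mathcal K(x,x)>0$, the $p$-point correlation measures converge to

$$
\det[\mathcal K(x_i,x_j)]_{i,j=1}^p\ \prod_{i=1}^p\frac{\varrho(dx_i)}{\mathcal K(x_i,x_i)} . \tag{8}
$$

They are bounded by $\varrho^{\otimes p}$ by Hadamard's inequality, so the levels converge in law on that set.

**Lemma 2.** *Consider a limit point, or any quartet with $L,M,-G$ Herglotz. If $\varrho$ is continuous, then $L$ is nonconstant, the zeros of $B$ are simple and are exactly the poles of $L$, and $\mathcal K(x,x)>0$ on $\mathbb R$.*

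*Proof.* If $A$ and $B$ were linearly dependent, $G$ would be the logarithmic derivative of one of them, and $\varrho$ would be purely atomic. So $L$ is nonconstant.

The atom of $\varrho$ at $x$ is $\lim_{y\downarrow0}iyG(x+iy)$. In (4), the term $B'/B$ contributes the order of the zero of $B$ at $x$. The term $L'/F$ contributes at least $0$ at a regular point of $L$. At a pole it contributes $-\alpha/(\alpha+\alpha')\ge-1$, where $\alpha,\alpha'$ are the atoms of $L,M$. This proves the claim about $B$. Finally, $\mathcal K(x,x)=B^2L'$. ∎

**Theorem 1.** *Let $\mathcal Z_k\simeq\mathcal Z$ with $\mathcal Z(i,-i)>0$. Assume that $\mathcal Z$ has a cut, meaning that $\mathcal Z(\cdot,i)$ is not the restriction to $\mathbb C\setminus\mathbb R$ of a meromorphic function on $\mathbb C$. Assume also the cluster property*

$$
|\mathcal Z(iy,-i)|^2/\mathcal Z(iy,-iy)\to0\qquad(y\to\infty). \tag{9}
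$$

*Then $\mathcal Z=S$ for a quartet that is unique up to $SL_2(\mathbb R)$, and $G_k\to B'v-A'u$. If the resulting density is continuous, the levels converge in law to the determinantal process (8).*

*Proof.* Normalise $\mathcal Z(i,-i)=1$ and take any limit point. By (7), the left side of (9) equals

$$
\frac{y\,|m(iy)+i|^2}{(1+y)^2\operatorname{Im}m(iy)}\ \ge\ \frac{c\,y^2}{(1+y)^2}.
$$

So $c=0$ and $\mathcal Z=S$.

The function $(z-\zeta)S$ is the exterior product of $v$ and $u$. It fixes $\mathbf q$ up to a unimodular matrix, which is real by reflection symmetry. Suppose that two different entire pairs solve (2) with the same $\mathbf q$. Subtracting shows that $M$ is meromorphic on $\mathbb C$. Then so are $u=1/(BM-A)$, $v$ and $\mathcal Z(\cdot,i)$, which is excluded. All limit points therefore have the same $G$ and $\mathcal K$, and Lemma 2 completes the proof. ∎

The replica limit is thus replaced by two steps: factor $\mathcal Z$ as in (3), and solve (2) in entire functions.

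The escaping level described above shows that (9) cannot be dropped. Nor can the cut. Let $t_n(x)$ be the Chebyshev polynomial of degree $n$ evaluated at $x/4k$. Place $k$ holes on the zeros of $t_{4k}$, as a unitary ensemble with weights $1+\epsilon t_{4k-1}$, where $|\epsilon|<1$. The other $3k$ sites form a unitary ensemble [13], for which $1/D\propto D_{\rm holes}/t_{4k}$. The moments of the hole weight of order below $4k-1$ do not depend on $\epsilon$. Hence, for every $\epsilon$,

$$
\mathcal Z_k\simeq\frac{\sin[(z-\zeta)/4]}{(z-\zeta)\cos z\cos\zeta},
$$

which obeys (9). Yet the limiting probabilities of a vacancy alternate between $(1+\epsilon)/4$ and $(1-\epsilon)/4$.

For the converse, put $d(f)=(1+|f|^2)/\operatorname{Im}f$, which is twice the hyperbolic cosine of the hyperbolic distance from $f$ to $i$. Call a quartet *regular* if $L,M,-G$ are Herglotz, $\varrho$ is continuous, and

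$$
d(L(iy))=o(y),\qquad d(M(iy))=o(y)\qquad(y\to\infty). \tag{10}
$$

Regularity is preserved by $SL_2(\mathbb R)$.

**Theorem 2.** *Fix a regular quartet. A sequence of unitary ensembles has $\mathcal Z_k\simeq S$ if and only if its levels converge in law to the process (8) and $G_k(i)\to G(i)$.*

*Proof.* Condition (10) implies (9) for $S$. If $S(\cdot,i)$ were meromorphic, so would be $S(\cdot,-i)$, hence $u$, $v$ and $G$, contradicting the continuity of $\varrho$. Theorem 1 now gives "only if".

For "if", mark a limit point with a tilde. Level counts in bounded intervals have bounded second moments, so $\tilde\varrho=\varrho$. Then $\tilde G-G$ is a real linear function vanishing at $i$, so $\tilde G=G$. By Lemma 2 and (8) with $p=2$, the function

$$
\frac{\mathcal K(x,x)\mathcal K(t,t)}{\mathcal K(x,t)^2}=\frac{(x-t)^2L'(x)L'(t)}{[L(x)-L(t)]^2}=1+\tfrac16\{L,x\}(x-t)^2+\cdots
$$

is the same for both quartets on the support of $\varrho$, and hence everywhere. The Schwarzian derivatives $\{L,x\}$ and $\{\tilde L,x\}$ agree. After acting on the given quartet with $SL_2(\mathbb R)$, we may therefore assume $L=\tilde L$. Then (10) forces $\tilde c=0$.

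By Lemma 2, $g=\tilde B'/\tilde B-B'/B$ is entire. By (4), $1/F-1/\tilde F=g/L'$, which is holomorphic across $\mathbb R$. An entire difference of Herglotz functions is linear, and this one has a double zero at each pole of $L$. There is such a pole, since otherwise $L$ would be linear, contrary to (10). So $\tilde F=F$ and $g=0$. Thus $\tilde M=M$, $\tilde u\propto u$ and $\tilde S\propto S$. ∎

*Fermionic replicas.*—In the same setting, positive moments do not determine even the density.

**Theorem 3.** *Let the weights have infinite support, and let $\mathcal Z_k\simeq S$ for a regular quartet. There is a second sequence of unitary ensembles, of the same sizes, with two properties.*

*(a) For each $p$, the averages $\langle D(z_1)\cdots D(z_p)\rangle$ of the two sequences agree exactly for all large $k$.*

*(b) Every subsequence of the second sequence has a further subsequence along which the levels converge in probability to a nonrandom discrete set.*

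*Proof.* The proof of Theorem 1 shows that $c_k\to0$. By (7) and the remark after it, the ensembles with the same weights and $N+1$ levels have the same two-boson limit. By induction, so do those with $N+j$ levels, for each fixed $j$. Moreover,

$$
1-\frac{\mathsf K_{N-1}(x,x)}{\mathsf K_N(x,x)}=\frac{c_kB_k(x)^2}{\mathcal K_k(x,x)}\to0 .
$$

Applying this to $N+1,\dots,N+j$ levels gives $\mathsf K_N(x,x)/\mathsf K_{N+j}(x,x)\to1$.

Replace $\mu$ by its Gauss quadrature rule, which puts mass $1/\mathsf K_{N+j}(x,x)$ at each zero $x$ of $\pi_{N+j}$. Moments up to order $2N+2j-1$ are preserved. So are $\mathsf K_N$ and the averages in (a) with $p\le2j+1$. The node $x$ is occupied with probability $\mathsf K_N(x,x)/\mathsf K_{N+j}(x,x)$, which tends to $1$ uniformly on compact sets.

The polynomial $\pi_{N+j}$ is the $B$ of the ensemble with $N+j+1$ levels. Suitably normalised, it therefore approaches the compact family $B\cos\theta+A\sin\theta$. This family does not depend on $j$, and its members have simple zeros by Lemma 2. Letting $j=j_k$ tend to infinity slowly enough gives (a) and (b). ∎

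Gauss nodes lie in the convex hull of the support, so weights on a half-line stay there. For the chGUE, the nonrandom spectrum consists of the zeros of $J_\nu$.

*The bulk and bosonic replicas.*—The sine process of unit density belongs to the regular quartet

$$
B=-\sin\pi z,\quad A=-\cos\pi z,\quad u=e^{\pm i\pi z},\quad v=\pm iu\qquad(\pm y>0). \tag{11}
$$

Its two-boson function $S(z,\bar z)=e^{-2\pi|y|}/|y|$ does not oscillate, and the absence of oscillations was the original charge against bosonic replicas [1]. It determines them nevertheless.

**Theorem 4.** *For any sequence of unitary ensembles, the following are equivalent.*

*(a) $\langle|D(z)|^{-2}\rangle\simeq e^{-2\pi y}/y$ on $\mathbb C_+$.*

*(b) The levels converge in law to the sine process of unit density, and $G_k(i)\to-i\pi$.*

*(c) $G_k\to-i\pi$ on $\mathbb C_+$.*

*All three follow from*

*(d) $Z_{n,k}\simeq e^{in\pi z}$ on $\mathbb C_+$ for $n=1$ and $n=2$.*

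*Proof.* By Theorems 1 and 2, (b) is equivalent to $\mathcal Z_k\simeq S$ for the quartet (11), and it implies (a) and (c). Under (a), (c) or (d), Lemma 1 applies. We first show that every limit point has $u=Ce^{i\pi z}$ and $m$ linear on $\mathbb C_+$.

Under (d), this is immediate from (7). Under (a), $|u|^2\operatorname{Im}m\propto e^{-2\pi y}$. Then $\operatorname{Im}m$ and its logarithm are both harmonic, so $m$ is constant, and $u$ has the stated form.

Under (c), Eq. (5) shows that $M$ agrees on $\mathbb C_+$ with the meromorphic function

$$
M^\sharp=\frac{A'+i\pi A}{B'+i\pi B}.
$$

Let $\operatorname{Im}\gamma<0$ and $E=A-\gamma B$. The zeros of the polynomial $A_k-\gamma B_k$ solve $L_k=-\gamma$, so they lie in $\mathbb C_+$. As in the Gauss–Lucas theorem, its logarithmic derivative has positive imaginary part in the lower half-plane. In the limit, $E\neq0$ and $\operatorname{Im}E'/E\ge0$ there. Hence $E'+i\pi E\ne0$, so $M^\sharp\ne\gamma$ in the lower half-plane. Also $M^\sharp\neq\gamma$ in $\mathbb C_+$, because $M$ is Herglotz. By the open mapping theorem and Liouville's theorem, $M^\sharp$ is constant. Then (4) gives $u'/u=i\pi$.

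In all three cases, $m=\kappa z+i(1-\kappa)$ on $\mathbb C_+$, with $c\le\kappa\le1$. Taking imaginary parts of $1/u=BM-A$ on the real axis gives $(1-\kappa)B=\operatorname{Im}(1/u)$. So $B$ is a nonzero multiple of some $\sin(\pi z+\theta)$, and $F(iy)$ is bounded for $y\ge1$. Since $\operatorname{Im}F\ge\operatorname{Im}m\ge\kappa y$, we get $\kappa=0$. By (7), $\mathcal Z_k\simeq S$. ∎

The implication from (c) to (b) is a microscopic analogue of the Hohenberg–Kohn theorem [14].

*Chiral ensembles and bosonic replicas.*—Consider a chiral matrix $\mathcal H$ with $\nu$ zero modes and further eigenvalues $\pm\lambda_j$. Suppose that the $x_j=\lambda_j^2$ form a unitary ensemble on $[0,\infty)$. With $z=-\omega^2$ and $\operatorname{Re}\omega>0$, we have $\langle\det^{-n}(\omega+i\mathcal H)\rangle=\pm\omega^{-n\nu}Z_{n,k}(z)$. For $n=1$ and $n=2$, the $\sigma$-model integral of [5] is proportional to $K_\nu(\omega)$ and to $K_{\nu-1}K_{\nu+1}-K_\nu^2$.

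The relevant quartet is

$$
B=-\omega^{-\nu}I_\nu,\quad A=-\omega^{1-\nu}I_{\nu+1},\quad u=\omega^\nu K_\nu,\quad v=-\omega^{\nu+1}K_{\nu+1}. \tag{12}
$$

Equation (2) is the Bessel Wronskian, and (3) gives

$$
G=-\tfrac12\,(I_\nu K_\nu+I_{\nu+1}K_{\nu-1})(\omega),\qquad \varrho(x)=\tfrac14\,(J_\nu^2-J_{\nu-1}J_{\nu+1})(\sqrt x). \tag{13}
$$

In the variable $\lambda$, and with the zero modes restored, this is the density found in [5]. The weight $w=\varrho/\mathcal K(x,x)$ equals $x^\nu/2$, and (8) is the Bessel process. Up to real constants, $L$ and $M$ are the Weyl functions of Bessel's equation on $(0,1]$ and $[1,\infty)$. Both are asymptotic to $i\sqrt z$ in $\mathbb C_+$, so the quartet is regular.

**Theorem 5.** *For any sequence of unitary ensembles with weights on $[0,\infty)$, the following are equivalent.*

*(a) $\mathcal Z_k\simeq S$ for the quartet (12).*

*(b) The levels converge in law to the Bessel process of index $\nu$, and $G_k(i)\to G(i)$.*

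*(c) $G_k$ converges to the function $G$ in (13).*

*All three follow from*

*(d) $Z_{1,k}\simeq\omega^\nu K_\nu$ and $Z_{2,k}\simeq\omega^{2\nu}(K_{\nu-1}K_{\nu+1}-K_\nu^2)$.*

*Proof.* By Theorems 1 and 2, (a) and (b) are equivalent and imply (c). Under (c) or (d), mark a limit point with a tilde. At finite $k$, the product $B_ku_k$ is a positive multiple of $\int\pi_{N-1}^2\,d\mu/(z-x)$. So $L_k$ and $M_k$ are holomorphic and real on the negative axis, and $F_k<0$ there.

The two limits in (d) are $u$ and $2u^2M'$. Hence (d) gives $\tilde u\propto u$ and $\tilde m=aM+b$. The constants $a,b$ are real because both functions are real on the negative axis, and $a\neq0$ because $\tilde m(i)=i$. Then (7) gives (a).

It remains to deduce (b) from (c). We have $\tilde G=G$, and it suffices to prove $\tilde{\mathcal K}\propto\mathcal K$. By Lemma 2, the function

$$
\phi(z)=\mathcal K(z,\bar z)/\tilde{\mathcal K}(z,\bar z)
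$$

is positive and continuous. The weight $\tilde w=\varrho/\tilde{\mathcal K}(x,x)$ equals $\phi w$. We show that $\phi$ varies slowly at infinity, and then that it is constant.

*Step 1: two superharmonic functions.* Let $U=\operatorname{Re}\int G\,dz$, normalised by $U=\operatorname{Re}\omega-\nu\log|\omega|+o(1)$ at infinity. For each quartet define on $\mathbb C_+$

$$
\Phi=\operatorname{Im}(B\bar A)\,e^{-2U}=y\,\mathcal K(z,\bar z)\,e^{-2U},\qquad \Psi=\operatorname{Im}(v\bar u)\,e^{2U},\qquad r=\Big|\frac{M+\bar L}{M+L}\Big| .
$$

By (5),

$$
\Delta\Phi=-4|\mathcal K(z,z)|^2e^{-4U}\Psi,\qquad \Delta\Psi=-4|u^2M'|^2e^{4U}\Phi .
$$

So $\Phi$ and $\Psi$ are nonnegative and superharmonic. By (2) and (4),

$$
4\Phi\Psi=1-r^2,\qquad \partial_z\log\Phi=\frac{L'}{2i\operatorname{Im}L}-\frac{L'}F,\qquad \partial_z\log\Psi=\frac{M'}{2i\operatorname{Im}M}-\frac{M'}F. \tag{14}
$$

We have $\tilde\Phi=\Phi/\phi$. On the positive axis, (5) gives $\operatorname{Im}(v\bar u)=\pi w$, so $\tilde\Psi=\phi\Psi>0$ there. For the quartet (12), as $z\to\infty$ with $0\le\arg z\le\pi-\delta$, the Bessel asymptotics give

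$$
\Phi=\frac{1-e^{-4\operatorname{Im}\sqrt z}}{2\pi}\cos\frac{\arg z}2+o(1),\qquad \Psi=\frac\pi2\cos\frac{\arg z}2+o(1). \tag{15}
$$

*Step 2: far along the spectrum.* Put $z=s+2\pi\sqrt s\,\xi$ and let $s\to\infty$. In the variable $\xi$, the Green function tends to $-i\pi$. Letting $k$ grow fast enough with $s$, we obtain ensembles that approximate the rescaled tilded quartet and satisfy Theorem 4(c). Their limit points are the quartet (11), up to normalisation and $SL_2(\mathbb R)$. The quartet (12) has the same limit. Therefore, locally uniformly in $\tau>0$,

$$
\frac{\phi(s+i\tau\sqrt s)}{\phi(s)}\to1,\qquad \tilde r(s+i\tau\sqrt s)\to e^{-\tau}. \tag{16}
$$

*Step 3: large scales.* This step adapts the reflectionless limits of [15]. Put $L_T=a\tilde L(Tz)-b$ and $M_T=a\tilde M(Tz)+b$, with $a>0$ and real $b$ chosen so that $M_T(i)=i$. Let $\chi(f)=(f-i)/(f+i)$. The harmonic function $\chi(M_T)-\overline{\chi(L_T)}$ has modulus at most $2\tilde r(Tz)\le2$.

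Represent it by its Poisson integral over the line $y=\tau/\sqrt T$ and use (16). Let $T\to\infty$ along a subsequence, and then let $\tau\to\infty$. The limit is bounded by twice the harmonic measure of the negative axis. Hence $M_\infty=-\bar L_\infty$ almost everywhere on the positive axis. In particular $L_\infty\not\equiv\infty$, because $M_\infty(i)=i$.

The Herglotz function $F_\infty=L_\infty+M_\infty$ thus has argument $\pi/2$ on the positive axis and $\pi$ on the negative axis. So $F_\infty=iC\sqrt z$. It has no singular part and no linear term, and its summands have equal imaginary parts on the axis. Each summand is therefore $F_\infty/2$ plus a real constant.

The quartet (12) has the same limit. With $\phi_T=\phi(iT)$, Eq. (14) now gives, on $\mathbb C_+$,

$$
\phi_T\,\frac{\tilde\Phi(Tz)}{\Phi(Tz)}\to1,\qquad \frac{\tilde\Psi(Tz)}{\phi_T\,\Psi(Tz)}\to1. \tag{17}
$$

So $\phi_T$ is slowly varying. In particular, $\phi_{T'}/\phi_T\le C\max(T/T',T'/T)^{1/4}$ for $T,T'\ge1$.

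*Step 4: back to the axis.* A nonnegative superharmonic function dominates the Poisson integral of its values on any lower horizontal line. Put $\vartheta_T(x)=\phi(Tx)/\phi_T$ for $x>0$.

Apply this principle to $\tilde\Psi$ and the real axis. By (15) and (17), the measures $\vartheta_T\,dx$ are locally bounded, and each vague limit has Poisson integral at most $1$. Each limit is therefore at most $dx$.

Apply it next to $\tilde\Phi$ and the line $y=\tau\sqrt T$. By (15)–(17), the measures $\vartheta_T^{-1}dx$ are locally bounded, and each vague limit $\sigma$ obeys $(1-e^{-2\tau/\sqrt x})\sigma\le dx$ for all $\tau$. So $\sigma\le dx$ as well.

It follows that $\int_1^2(\vartheta_T+\vartheta_T^{-1}-2)\,dx\to0$. The integrand is nonnegative, and the Cauchy–Schwarz inequality gives $\int_1^2|\vartheta_T^{\pm1}-1|\,dx\to0$.

Now define

$$
P_T(dx)=\frac{|\mathcal K(x,iT)|^2\,w\,dx}{\mathcal K(iT,-iT)}=\frac{T\,|A(x)+L(iT)B(x)|^2\,w\,dx}{(x^2+T^2)\operatorname{Im}L(iT)} .
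$$

For $x\ge1$ we have $A^2w=O(x^{1/2})$ and $B^2w=O(x^{-1/2})$. So $P_T\le C\sqrt{T/x}\,dx/(x+T)$ there, while $P_T[0,1]=O(T^{-1/2})$. Sum over the blocks $[2^jT,2^{j+1}T]$. By the bound after (17), block $j$ contributes $O(2^{-|j|/4})$ to the integral below. Dominated convergence yields

$$
\int\big|(\phi/\phi_T)^{\pm1}-1\big|\,dP_T\to0 . \tag{18}
$$

*Step 5: each kernel reproduces the other.* Fix $x>0$, and let the subscripts $1,2$ each denote either quartet. We claim that

$$
\mathcal K_1(x,z)\mathcal R_2(x,z)+(z-x)\!\int\!\frac{\mathcal K_1(x,t)\mathcal K_2(x,t)}{z-t}\,w_2\,dt=\int\!\mathcal K_1(x,t)\mathcal K_2(x,t)\,w_2\,dt=\mathcal K_1(x,x). \tag{19}
$$

The reproducing property at finite $k$ and Fatou's lemma give $\int\tilde{\mathcal K}(x,t)^2\tilde w\,dt\le\tilde{\mathcal K}(x,x)$. Also $\int\mathcal K(x,t)^2\phi^{\pm1}w\,dt<\infty$ by Step 4, since $\mathcal K(x,t)^2w(t)=O(t^{-3/2})$. So the integrals in (19) converge absolutely.

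Call the left side $e(z)$. By (5), its two terms equal

$$
\mp\,(z-x)\,\mathcal K_1(x,z)\,\mathcal K_2(x,z)\,G(z)/\mathcal K_2(z,z)
$$

up to functions holomorphic near $\mathbb R$. So $e$ is entire.

The first term is at most $C|\mathbf p_1(z)||\mathbf q_2(z)|/|z-x|$ in modulus. Because the quartets share $U$,

$$
|\mathbf p_1|^2|\mathbf q_2|^2=\Phi_1\Psi_2\,d(L_1)\,d(M_2).
$$

By (14) and the bound $y|f'|\le\operatorname{Im}f$, the logarithm of each factor has gradient $O(1/y)$. So $|e|$ is bounded by a constant times a power of $(1+|z|^2)/|y|$. Averaging $\log|e|$ over unit discs shows that $e$ is a polynomial.

On the imaginary axis, $\Phi_1\Psi_2=y^{o(1)}$ by (15) and (17). Step 3 gives $y|f'|/\operatorname{Im}f\to1/\sqrt2$ there for $f=L_1,M_2$, so $d(f(iy))\le y^{1/\sqrt2+o(1)}$. The first term of $e(iy)$ thus tends to $0$, and $e$ is the constant in the middle of (19). Letting $z\to x$ vertically, where $\mathcal R_2\to1$ by (2), proves (19).

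Define $(\mathsf Pf)(x)=\int\mathcal K(x,t)^2f(t)\,w\,dt/\mathcal K(x,x)$. This operator is symmetric with respect to $\varrho$, and $\mathsf P1=1$. Apply the Cauchy–Schwarz inequality to the two mixed cases of (19), splitting off the factor $\tilde{\mathcal K}\sqrt{\tilde w}$. The result is

$$
\phi\le\mathsf P\phi,\qquad \phi^{-1}\le\mathsf P\phi^{-1}. \tag{20}
$$

*Step 6: equality holds.* Let $\eta_T(x)=T^2/(x^2+T^2)$, which is $\operatorname{Re}[z/(z-x)]$ at $z=iT$. The untilded case of (19) reads

$$
\mathsf P\Big[\frac1{z-\cdot}\Big](x)-\frac1{z-x}=-\frac{\mathcal K(x,z)\mathcal R(x,z)}{(z-x)\,\mathcal K(x,x)} .
$$

From (3),

$$
\Big|\frac{\mathcal R(x,z)}{(x-z)\mathcal K(x,z)}\Big|=\frac1{|B(z)|^2}\Big|\frac1{F(z)}+\frac1{L(x)-L(z)}\Big|\le\frac2{y\,\mathcal K(z,\bar z)} .
$$

Together these give $|\mathsf P\eta_T-\eta_T|\,\varrho\le2P_T$. By symmetry of $\mathsf P$ and (18),

$$
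I_\pm(T):=\int\eta_T\,(\mathsf P\phi^{\pm1}-\phi^{\pm1})\,d\varrho=\int(\phi^{\pm1}-\phi_T^{\pm1})(\mathsf P\eta_T-\eta_T)\,d\varrho=o(\phi_T^{\pm1}).
$$

Hence $I_+I_-\to0$. By (20), both factors are nonnegative and nondecreasing in $T$, so one of them vanishes identically. One of the two Cauchy–Schwarz inequalities is then an equality for almost every $x>0$.

It follows that $\tilde{\mathcal K}(x,t)$ is proportional, as a function of $t$, to $\mathcal K(x,t)$ or to $\mathcal K(x,t)/\phi(t)$. Setting $t=x$ identifies it as $\mathcal K(x,t)/\phi(x)$ or $\mathcal K(x,t)/\phi(t)$. Both kernels are symmetric, so $\phi$ is constant on the positive axis, and $\tilde{\mathcal K}\propto\mathcal K$. ∎

The first two partition functions of [5] therefore fix the chGUE density, and every correlation function, among all chiral $\beta=2$ invariant ensembles with $\nu$ zero modes. By Theorem 3, the entire fermionic hierarchy does not. In this sense a fermionic–bosonic dichotomy exists within the class, and it favours the bosons. These results concern the information held by integer replicas. They do not justify a particular rule of continuation in $n$, and they leave $\beta=1,4$ open.
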